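# The price of monotonicity in residual iterative schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Residual schemes solve $F(x)=0$ by moving along plus or minus the residual. We study whether such a scheme must let the residual norm grow in order to be fast. The dimension is unrestricted. The Jacobians have a symmetric part with eigenvalues in $[1/\kappa,1]$, and a field of values in a fixed sector of half-angle $\theta<\pi/2$.

For linear systems no growth is needed. In exact arithmetic, a monotone scheme that knows $\kappa$ and $\theta$ matches the worst-case complexity of full GMRES up to logarithmic factors.

For nonlinear systems and large $\kappa$, we prove lower bounds on the number of steps needed to halve the residual. They hold however the steplengths are chosen, even with symmetric Jacobians. Monotone schemes need $\Omega(\kappa)$ steps, and schemes whose residuals stay within a constant factor of the initial one need $\Omega(\kappa^{5/6})$. Without these restrictions, $O(\kappa^{0.79})$ steps are known to suffice for symmetric Jacobians. Gradient methods that stay in the initial level set need $\Omega(\kappa^{2/3})$ steps. Finally, for Jacobians relatively close to a fixed symmetric matrix with two eigenvalue clusters, the optimal order is $\kappa\log(2+\eta)/(1+\eta)$. Here $\eta$, at most a small multiple of $\kappa$, is the total relative increase allowed in the squared residual norm.

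**Keywords:** Richardson's method, spectral residual methods, nonmonotone line search, Krylov subspace methods, lower complexity bounds.

## 1 Introduction

Consider the system of equations
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ has a possibly nonsymmetric Jacobian with positive definite symmetric part. When $n$ is large, an attractive way to solve (1) is to search only along the residual $-F(x)$. Richardson's method and its variations [18, 23, 27], gradient methods [3, 24], and the spectral residual methods SANE and DF-SANE [15, 16, 20] are all of this kind.

The most successful of these schemes are nonmonotone. La Cruz and Raydan [17] propose one for nonsymmetric linear systems, in which the squared residual norm may increase by amounts $\eta_k$ with a finite sum. They find it competitive with GMRES [25], particularly when the eigenvalues are clustered, and they attribute its speed to the lack of monotonicity. A similar view is common in optimization (see, e.g., [11]), although some monotone gradient methods also perform well in experiments [8]. This raises two questions. Is nonmonotonicity necessary for speed? If so, how much of it is needed?

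Worst-case analyses of particular rules, such as exact line search [9] or the Barzilai-Borwein steplength [19, 26], do not answer these questions. Neither do negative results for steplengths fixed in advance [2, 14], because there the hard function may depend on the steplengths. For symmetric Jacobians with condition number $\kappa$, the classical lower bound of order $\sqrt\kappa$ [21, 22] applies to adaptive rules, but it does not distinguish monotone from nonmonotone ones. On the positive side, Altschuler and Parrilo [1] reach the exponent $\log_{1+\sqrt2}2\approx0.7864$ with a nonmonotone schedule. We are not aware of an earlier result that prevents a suitably chosen monotone rule from doing as well.

In this work we show that the answer depends on whether (1) is linear. For linear systems with field of values in a fixed sector, monotonicity costs at most logarithmic factors in the worst case, even for nonnormal matrices. For nonlinear systems it rules out acceleration altogether. The usual nonmonotone globalization strategies still lose a power of $\kappa$. Each of our hard systems is fixed before the steplengths are chosen, so the bounds apply even to a method that knows $F$ completely and makes unlimited trial evaluations.

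Section 2 describes the general scheme and treats linear systems. Section 3 contains the main results, Theorems 3.1 and 3.2, on nonlinear systems. In Section 4 we apply them to existing methods.

## 2 General scheme and linear systems

We write $\|\cdot\|$ for the Euclidean norm and $t^+=\max\{t,0\}$. The field of values of $A$ is $W(A)=\{v^*Av:v\in\mathbb C^n,\ \|v\|=1\}$. For $\kappa\ge4$ and $0\le\theta<\pi/2$, let
$$\mu=\frac1\kappa,\qquad \gamma=\frac{\pi}{2(\pi-\theta)}\in\left[\tfrac12,1\right),\qquad \Sigma=\{z:\ \mu\le\operatorname{Re}z\le1,\ |\arg z|\le\theta\}.$$
The class $\mathcal F(\kappa,\theta)$ consists of the $C^1$ maps $F:\mathbb R^n\to\mathbb R^n$, for any $n$, such that $W(F'(x))\subset\Sigma$ for all $x$. In particular, $\mathcal F(\kappa,0)$ consists of the gradients of $C^2$ functions $f$ with $\mu I\preceq\nabla^2f\preceq I$.

**Algorithm 2.1.** *Residual iteration*

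> **Given:** $x_0\in\mathbb R^n$. Set $k=0$.
>
> **Step 1.** Set $r_k=-F(x_k)$ and choose $t_k\in\mathbb R$ in any way.
>
> **Step 2.** Set $x_{k+1}=x_k+t_kr_k$, $k\leftarrow k+1$, and go to Step 1.

The *total ascent* and the *overshoot* of a run $x_0,\dots,x_N$ are, respectively,
$$\frac1{\|r_0\|^2}\sum_{k<N}\left(\|r_{k+1}\|^2-\|r_k\|^2\right)^+\qquad\text{and}\qquad\max_{k\le N}\frac{\|r_k\|}{\|r_0\|}.$$
The run is *monotone* if its total ascent is zero. It *halves the residual* if $\|r_N\|\le\|r_0\|/2$.

**Remark 2.1.** The residuals satisfy
$$r_{k+1}=(I-t_kA_k)r_k, \tag{2}$$
where $A_k$ is the mean of $F'$ over the segment $[x_k,x_{k+1}]$. Since $\Sigma$ is convex, $W(A_k)\subset\Sigma$.

We begin with two standard facts.

**Proposition 2.1.** *If $A$ is real and $W(A)\subset\Sigma$, then for all real $u,v$,*
$$|u^TAv|^2\le\sec^2\theta\,(u^TAu)(v^TAv),\qquad\|Av\|^2\le\sec^2\theta\,v^TAv. \tag{3}$$
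*Hence, for $F\in\mathcal F(\kappa,\theta)$ and $0<t_k\le\cos^2\theta$, we have $\|r_{k+1}\|^2\le(1-t_k\mu)\|r_k\|^2$.*

*Proof.* Let $H=(A+A^T)/2$. Then $A=H^{1/2}(I+Z)H^{1/2}$, with $Z$ skew-symmetric and $\|Z\|\le\tan\theta$. Thus $\|I+Z\|\le\sec\theta$, and (3) follows because $\|H\|\le1$. The last claim follows from (2) and (3). $\square$

The second fact is a form of the Bernstein-Walsh inequality. Let $g_E$ be the Green function of the complement of $E$, with pole at infinity.

**Proposition 2.2.** *Let $E\subset\{\operatorname{Re}z>0\}$ be compact, convex, symmetric about the real axis, and not a point. Let $a\ge0$ and $d\ge1$. There are a real normal matrix $B$ with $W(B)\subset E$ and a unit vector $v$ such that*
$$|p(-a)|\le e^{g_E(-a)\deg p}\,\|p(B)v\| \tag{4}$$
*for all nonzero real polynomials of degree at most $d$. Consequently, for $K\le d$ and any real $t_0,\dots,t_{K-1}$,*
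$$\sum_{k<K}\log(1+at_k^+)\le K\,g_E(-a)+\log\Big\|\prod_{k<K}(I-t_kB)v\Big\|. \tag{5}$$

*Proof.* Let $\omega$ be the harmonic measure of the complement of $E$ at $-a$. The function $\log|p|-(\deg p)g_E$ is subharmonic in that complement, including infinity. By Jensen's inequality,
$$\log|p(-a)|-(\deg p)g_E(-a)\le\int\log|p|\,d\omega\le\tfrac12\log\int|p|^2d\omega.$$
By Carathéodory's theorem, some finitely supported probability measure on $E$ has the same moments $\int z^i\bar z^j\,d\omega$ for $i,j\le d$. For each of its atoms $z$, of mass $w$, give $B$ the diagonal block $\begin{pmatrix}\operatorname{Re}z&-\operatorname{Im}z\\ \operatorname{Im}z&\operatorname{Re}z\end{pmatrix}$ and give $v$ the entries $(\sqrt w,0)$. Then $\|p(B)v\|^2=\int|p|^2d\omega$, which proves (4).

For (5), apply (4) to $\prod_{t_k>0}(1-t_kz)$. The omitted factors $I-t_kB$, with $t_k\le0$, do not decrease any norm. $\square$

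**Remark 2.2.** Let $\Lambda\subset\Sigma$ be the closed lens $|\arg\frac{z-\mu}{1-z}|\le\theta$. The function $\zeta=\big(\frac{\mu-z}{1-z}\big)^\gamma$ maps its complement conformally onto the right half-plane and sends $\infty$ to $1$. Hence $g_\Lambda=\log\big|\frac{1+\zeta}{1-\zeta}\big|$, and
$$g_\Lambda(-a)\le3(\mu+a)^\gamma\qquad\text{if } a\ge0 \text{ and } \mu+a\le\tfrac14. \tag{6}$$
With $a=0$, inequality (4) gives the classical conclusion that every Krylov subspace method, including full GMRES, needs at least $\frac13\kappa^\gamma\log(1/\varepsilon)$ steps in the worst case to reduce the residual by a factor $\varepsilon$. For upper bounds on GMRES, see [4].

For symmetric linear systems, the Chebyshev steplengths of Young [27] already give a fast monotone scheme, if they are taken in increasing order.

**Proposition 2.3.** *Let $F(x)=Ax-b$ belong to $\mathcal F(\kappa,0)$. Let $t_0<\dots<t_{N-1}$ be the reciprocals of the zeros of the Chebyshev polynomial of degree $N$ for $[\mu,1]$. Take these steps in order, stopping before the first one that would increase the residual norm. The last residual $r$ satisfies*
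$$\|r\|\le4\sqrt{\kappa+2N}\;q^N\|r_0\|,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* The full product $\prod_j(1-t_j\lambda)$ has modulus at most $2q^N$ on $[\mu,1]$. This settles the case in which all the steps are taken.

Suppose instead that step $k$ would increase the norm. If $t_k\lambda\ge2-\frac1{2N}$, then $|1-t_j\lambda|\ge1-\frac1{2N}$ for all $j>k$, so the product of these factors has modulus at least $\frac12$. The component of $r_{k+1}$ on such eigenvalues therefore has norm at most $4q^N\|r_0\|$. On the other eigenvalues, $|1-t_k\lambda|\le1-\frac1{\kappa+2N}$. Hence
$$\|r_k\|^2<\|r_{k+1}\|^2\le\Big(1-\frac1{\kappa+2N}\Big)\|r_k\|^2+16q^{2N}\|r_0\|^2,$$
which gives the claim. $\square$

This argument needs orthogonal eigenvectors. For nonnormal matrices we use a different schedule. Given an integer $J\ge1$, set
$$\alpha=\frac1\gamma,\qquad\tau=\frac{\cos^2\theta}2,\qquad\tau_j=\tau\Big(\frac Jj\Big)^\alpha,\qquad J'=\Big\lceil\frac{4J}{(\alpha-1)\cos\theta}\Big\rceil.$$

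**Algorithm 2.2.** *Monotone cycle for $Ax=b$*

> **Given:** $x_0$ and integers $m\ge1$, $J\ge m^3$.
>
> **Step 1.** Take $J'$ residual steps of length $\tau$, and set $i=J$.
>
> **Step 2.** If $i=m^3$, or if the current residual satisfies $\|r\|\le\|r_0\|/\kappa$, stop.
>
> **Step 3.** Take one step of length $\tau_i$, set $i\leftarrow i-1$, and go to Step 2.

At Step 2 the residual is $P_i(A)r_0$, where
$$P_i(z)=(1-\tau z)^{J'}\prod_{j=i+1}^J(1-\tau_jz).$$

**Proposition 2.4.** *There is $c_1=c_1(\theta)>0$ such that, for $1\le i\le J$ and $z\in\Sigma$,*
$$|P_i(z)|\le30J\exp\big(-c_1\,i\min\{1,\tau_i|z|\}\big).$$

*Proof.* Put $\rho=|z|$, $X=J(\tau\rho)^\gamma\le J$ and $\varphi(x)=\log|1-x^{-\alpha}e^{\mathrm i\theta}|$. Then $\log|1-\tau_jz|\le\varphi(j/X)$. Since $\tau\rho\le\frac12\cos\theta$,
$$J'\log|1-\tau z|\le-\frac{J'\tau\rho\cos\theta}2\le-\frac{2J\tau\rho}{\alpha-1}\le-2\rho\sum_{j>J}\tau_j\le\sum_{j>J}\varphi(j/X).$$
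Thus $\log|P_i(z)|\le\sum_{j>i}\varphi(j/X)$.

The function $\varphi$ first decreases and then increases. Compare each term on the decreasing side with the integral over $[j-1,j]$, and each remaining term with the integral over $[j,j+1]$. These intervals cover $[i,\infty)$ except for one unit interval. Moreover,
$$\varphi(y/X)\ge\log\frac{|y-X|}y\ge\min\{0,\log|y-X|\}-\log(2+2X),$$
so the integral over the missing interval is at least $-2-\log(4J)$. It follows that
$$\log|P_i(z)|\le X\int_{i/X}^\infty\varphi(x)\,dx+\log(30J). \tag{7}$$

The classical formula $\int_0^\infty\log(1+sw)s^{-\gamma-1}ds=\pi w^\gamma/(\gamma\sin\pi\gamma)$ gives
$$\int_0^\infty\varphi(x)\,dx=\frac{\pi\cos(\gamma(\pi-\theta))}{\sin\pi\gamma}=0.$$
Since $\varphi$ changes sign once, from positive to negative, $\Phi(a)=\int_0^a\varphi=-\int_a^\infty\varphi$ is positive for all $a>0$. Also $\Phi(a)/a\to\infty$ as $a\to0$, and $a^{\alpha-1}\Phi(a)\to\cos\theta/(\alpha-1)$ as $a\to\infty$. Hence $\Phi(a)\ge c_1a\min\{1,a^{-\alpha}\}$. Insert this in (7) and use $(X/i)^\alpha=\tau_i\rho$. $\square$

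The next inequality takes the place of the eigenvector expansion.

**Proposition 2.5.** *Let $A$ be real with $W(A)\subset\Sigma$. Let $t>0$, let $m\ge1$ be an integer, and put $s=tm^2\sec^2\theta$ and $S=sA(I+sA)^{-1}$. For all real $r$,*
$$t\|Ar\|^2\le\tfrac12\,r^TAr+2t\|S^mAr\|^2.$$

*Proof.* Write $r=v+sAv$. Since $v^TAv\ge0$, we have $\|sAv\|\le\|r\|$, so $\|S\|\le1$. By (3),
$$v^TAv+s\|Av\|^2=r^TAv\le v^TAv+\tfrac14\sec^2\theta\;r^TAr.$$
Therefore $m^2\|Av\|^2\le r^TAr/(4t)$. The claim now follows from the identity $Ar=\sum_{l<m}S^lAv+S^mAr$. $\square$

**Theorem 2.1.** *Let $F(x)=Ax-b$ belong to $\mathcal F(\kappa,\theta)$, and let $0<\varepsilon<1$. Given $\kappa$ and $\theta$, a monotone residual iteration reaches $\|r_N\|\le\varepsilon\|r_0\|$ from any $x_0$, with*
$$N\le C(\theta)\,\kappa^\gamma\log\kappa\,\log(\kappa/\varepsilon).$$

*Proof.* By Proposition 2.1 we may assume that $\kappa$ is large in terms of $\theta$. Run Algorithm 2.2 with
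$$m=\lceil C_1\log\kappa\rceil,\qquad J=\big\lceil m^3\big(\kappa/(\tau m^2)\big)^\gamma\big\rceil,$$
where $C_1=C_1(\theta)$ is large. Then $m^3\le J\le\kappa$ and $\kappa/m^2\le\tau_{m^3}\le\kappa$. We use the theorem of Crouzeix and Palencia [7]: $\|\phi(A)\|\le(1+\sqrt2)\max_{W(A)}|\phi|$ for every rational function $\phi$ without poles in $W(A)$.

Step 1 is monotone by Proposition 2.1. Consider Step 3, where $i>m^3$, $r=P_i(A)r_0$ and $\|r\|>\|r_0\|/\kappa$. Apply Proposition 2.5 with $t=\tau_i$. We have $S^mAr=\phi(A)r_0$, where
$$\phi(z)=z\Big(\frac{sz}{1+sz}\Big)^mP_i(z).$$
On $\Sigma$ the middle factor has modulus at most $1$. If $|z|\le1/(2s)$, its modulus is at most $2^{-m}$. Otherwise $\tau_i|z|\ge\cos^2\theta/(2m^2)$. Proposition 2.4 therefore gives
$$\max_\Sigma|\phi|\le30\kappa\sec\theta\,\max\big\{2^{-m},\,e^{-c_1m\cos^2\theta/2}\big\}.$$
For large $C_1$ we obtain $\|S^mAr\|\le\kappa^{-3}\|r_0\|$, and so $2t\|S^mAr\|^2\le2\kappa^{-3}\|r\|^2\le\frac12r^TAr$. Thus $t\|Ar\|^2\le r^TAr$, and the step decreases the residual norm.

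If the cycle reaches $i=m^3$, then $\tau_i|z|\ge m^{-2}$ on $\Sigma$, so $|P_i|\le30\kappa e^{-c_1m}$ there. Hence $\|P_i(A)\|\le1/\kappa$ for large $C_1$.

Each cycle thus divides the residual norm by at least $\kappa$, in $O(m^{3-2\gamma}\kappa^\gamma)=O(\kappa^\gamma\log^2\kappa)$ steps. Repeat it $\lceil\log(1/\varepsilon)/\log\kappa\rceil$ times. $\square$

## 3 Nonlinear systems

A residual iteration applies the same steplength to every block of a decoupled system. We exploit this by joining two blocks. In the first, a slow variable has to travel a long distance, and nonlinear terms penalize any step that takes it far beyond its previous maximum. The second is the linear block of Proposition 2.2, which limits the total length of the moderate steps.

Piecewise quadratic functions that penalize long steps appear in [10, 14], and variables that lie dormant until they are reached are standard in lower bounds [6, 21]. Here they are arranged so that one system works for every sequence of steplengths.

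**Theorem 3.1.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0\le\theta<\pi/2$ and $1\le\Gamma\le\kappa/\log^2\kappa$. There is $F\in\mathcal F(\kappa,\theta)$ such that every residual iteration from $x_0=0$ that halves the residual with overshoot at most $\Gamma$ takes*
$$N\ge\frac1{500}\,\kappa^{(2+\gamma)/3}\,\Gamma^{-2(1-\gamma)/3}$$
*steps. For $\theta=0$ the bound is $\frac1{500}\kappa^{5/6}\Gamma^{-1/3}$.*

*Proof.* Set
$$\ell=6(\kappa\Gamma^2)^{1/3},\qquad m=\lceil\kappa/\ell\rceil,\qquad\sigma=m^{-1/2}.$$
Since $\kappa/\ell\ge\frac16\log^{4/3}\kappa$, we can choose $\kappa_0$ so that
$$2\ell\le\kappa,\qquad\log(2\Gamma)\le\frac\kappa{64\ell}. \tag{8}$$
Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/4$ on $[0,1]$, and $s/2-1/4$ for $s\ge1$. Take $B$ and $v$ from Proposition 2.2, with $E=\Lambda$, $a=1/(2\ell)$ and $d=\lceil\kappa\rceil$. For $x=(s,y_1,\dots,y_m,\xi)$, let $F$ have the components
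$$\mu s-1,\qquad \mu y_j-\sigma+\sigma\psi(y_j/\sigma-j\ell)\quad(1\le j\le m),\qquad B\xi-v.$$
Then $F\in\mathcal F(\kappa,\theta)$ and $\|r_0\|^2=3$.

Consider a run as in the statement, and let $s_k$ be the first coordinate of $x_k$. Since $|1-\mu s_N|\le\sqrt3/2$, there is a first index $K\le N$ with $s_K\ge\kappa/8$. We may assume $K\le\kappa$, since otherwise there is nothing to prove. Put $M_k=\min\{\kappa/8,\max_{i\le k}s_i\}$. We claim that
$$M_{k+1}-M_k\le\min\{t_k^+,2\ell\},\qquad k<K. \tag{9}$$

We have $s_{k+1}=s_k+t_k(1-\mu s_k)$ with $1-\mu s_k>0$. The bound by $t_k^+$ is therefore clear if $t_k\le0$ or $t_k>\kappa$. In the remaining case,
$$s_{k+1}-M_k=t_k(1-\mu M_k)-(1-\mu t_k)(M_k-s_k)\le t_k.$$

Now suppose that $s_{k+1}>M_k+2\ell$. Choose $1\le j\le m$ with $M_k\le j\ell\le M_k+\ell$. Since $s_i\le j\ell$ for all $i\le k$, induction shows that $y_j=\sigma s$ at each of $x_0,\dots,x_{k+1}$. The corresponding component of $F(x_{k+1})$ is then at least $\sigma(\psi(\ell)-1)\ge\sigma\ell/4$. Since $\sigma^2\ge\ell/(2\kappa)$,
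$$\|r_{k+1}\|^2\ge\frac{\ell^3}{32\kappa}>3\Gamma^2.$$
This contradicts the bound on the overshoot, and (9) follows.

Summing (9) gives $\sum_{k<K}\min\{t_k^+,2\ell\}\ge\kappa/8$. The last block of $r_K$ is $\prod_{k<K}(I-t_kB)v$, and its norm is at most $2\Gamma$. Using $\log(1+x)\ge\frac12\min\{x,1\}$ for $x\ge0$, together with (5) and (6), we obtain
$$\frac\kappa{32\ell}\le\sum_{k<K}\log\Big(1+\frac{t_k^+}{2\ell}\Big)\le3K\ell^{-\gamma}+\log(2\Gamma).$$
By (8), $K\ge\kappa\ell^{\gamma-1}/192$. The result follows because $192\cdot6^{1-\gamma}<500$. $\square$

A bound on the total ascent is more restrictive than a bound on the overshoot. We can determine its exact cost on a class that models an effective preconditioner.

Fix $\delta=10^{-3}$. For $\kappa>16$, let $\mathcal C(\kappa)$ consist of the $C^1$ maps $F$ for which some symmetric matrix $D$, with spectrum in $[2\mu,4\mu]\cup[\frac14,\frac12]$, satisfies
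$$\|D^{-1/2}F'(x)D^{-1/2}-I\|\le\delta\qquad\text{for all }x. \tag{10}$$
The Jacobian need not be symmetric. If it is, then $F\in\mathcal F(\kappa,0)$. The matrices $A_k$ in (2) also satisfy (10).

The matching upper bound comes from alternating long and short steps, a device used in [13].

**Algorithm 3.1.** *Residual scheme with total ascent at most $\eta$*

> **Given:** $x_0$, $\kappa$ and $\eta\ge0$. Stop as soon as the residual is halved.
>
> **Step 1.** If $\eta<80$, use the steplength $2$ throughout. Otherwise set $t=\eta/40$ and take $\lceil\log(4\kappa)\rceil$ steps of length $2$.
>
> **Step 2.** Take one step of length $t$.
>
> **Step 3.** Take $\lceil2\log(4t)\rceil$ steps of length $2$, and go to Step 2.

**Theorem 3.2.** *There are absolute constants $c_0,c,C>0$ such that the following holds whenever $\eta\ge0$ and $1+\eta\le c_0\kappa$.*

*(a) There is $F\in\mathcal C(\kappa)$, with symmetric Jacobian, such that every residual iteration from $x_0=0$ that halves the residual with total ascent at most $\eta$ takes*
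$$N\ge c\,\frac{\kappa\log(2+\eta)}{1+\eta}$$
*steps.*

*(b) For every $F\in\mathcal C(\kappa)$ and every $x_0$, Algorithm 3.1 halves the residual with total ascent at most $\eta$, in at most $C\kappa\log(2+\eta)/(1+\eta)$ steps.*

*Proof of (a).* Set
$$\beta=\frac\delta{20},\qquad\ell=\frac{2800(1+\eta)}{\beta^2},\qquad b=\ell\sqrt\mu,\qquad m=\Big\lfloor\frac\kappa{10\ell}\Big\rfloor.$$
Choose $c_0$ so that $\ell\le\kappa/160$. Then $m\ge\kappa/(20\ell)$.

*The system.* Let $h(s)$ equal $0$ for $s\le0$, $10s^3-15s^4+6s^5$ on $[0,1]$, and $1$ for $s\ge1$. This function is $C^2$, and $|h|,|h'|,|h''|\le6$. Take $B$ and $v$ from Proposition 2.2, with $E=[\frac14,\frac12]$, $a=1$ and $d=\lceil\kappa\rceil$. Here $B$ is symmetric and $g_E(-1)=\log(11+\sqrt{120})<4$. Let $F=\nabla f$, where
$$f(s,y,\xi)=\mu s^2-s+\frac{\|y\|^2}4-\beta b^2\sum_{j=1}^mh\Big(\frac s\ell-j+1\Big)\sin\frac{y_j}b+\frac12\xi^TB\xi-v^T\xi.$$

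Take $D=\operatorname{diag}(2\mu,\frac12I,B)$. At any point, at most one term of the sum has nonzero derivatives with respect to $s$. The matrix inside the norm in (10) therefore has at most one pair of nonzero off-diagonal entries, of modulus at most $6\beta$. Its diagonal entries have modulus at most $12\beta$. Its norm is thus at most $18\beta<\delta$, and $F\in\mathcal C(\kappa)$. Also $\|r_0\|^2=2$.

*The slow variable.* Consider a run as in the statement. Write $r_k=(u_k,w_k)$, where $u_k$ is the first coordinate, and put $\bar u_k=1-2\mu s_k$. Then
$$|u_k-\bar u_k|\le6\beta\mu\ell\le\tfrac1{20}.$$
Since $|u_N|\le1/\sqrt2$, we have $s_N\ge\kappa/10$. Let $K\le N$ be the first index with $s_K\ge m\ell$. We may again assume $K\le\kappa$. For $k<K$,
$$\bar u_k\ge\tfrac45,\qquad u_k\ge\bar u_k/2>0. \tag{11}$$

Put $M_k=\min\{m\ell,\max_{i\le k}s_i\}$. Then
$$M_{k+1}-M_k\le2t_k^+,\qquad k<K. \tag{12}$$
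This is clear if $t_k\le0$ or $t_k>\kappa/2$. Otherwise it follows from $s_{k+1}=s_k+t_ku_k$ and $u_k\le2+2\mu(M_k-s_k)$.

Say that the interval $I_j=[(j-1)\ell,j\ell]$ is *skipped at step $k$* if $I_j\subset[M_k,M_{k+1}]$, and let $n_k$ be the number of such intervals. We will show that at most half of the $m$ intervals are ever skipped.

*The cost of skipping.* Suppose that $I_j$ is skipped at step $k$. Then $s_i\le(j-1)\ell$ for all $i\le k$, so $y_j=0$ at each of $x_0,\dots,x_{k+1}$. The $y_j$-component of the residual is therefore $0$ at $x_k$ and $\beta b$ at $x_{k+1}$. By (12), $t_k\ge\ell/2\ge100$.

Let $P$ be the orthogonal projection that deletes these $n_k$ coordinates. It commutes with $D$, and $Pr_k=r_k$. By (2),
$$\|r_{k+1}\|^2=n_k\beta^2b^2+\|r_k\|^2-2t_k\,r_k^TA_kr_k+t_k^2\|PA_kr_k\|^2.$$
From (10) we obtain
$$r_k^TA_kr_k\le3\mu u_k^2+\|w_k\|^2,\qquad\|PA_kr_k\|\ge\tfrac15\|w_k\|-\delta\sqrt\mu\,u_k.$$
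For the second inequality, discard the first coordinate and use $D\succeq\frac14I$ on the others. Together they give $r_k^TA_kr_k\le4\mu u_k^2+50\|PA_kr_k\|^2$. Since $t_k\ge100$,
$$n_k\beta^2b^2\le\|r_{k+1}\|^2-\|r_k\|^2+8\mu t_ku_k^2\qquad\text{whenever }n_k>0. \tag{13}$$

*Summing the costs.* We have $\bar u_{k+1}=\bar u_k-2\mu t_ku_k$. Let $k\le K-2$. If $t_k>0$, then (11) gives
$$\bar u_k^2-\bar u_{k+1}^2\ge\mu t_ku_k^2.$$
If $t_k<0$, then $\|r_{k+1}\|\ge(1+\mu|t_k|)\|r_k\|$, and hence
$$\bar u_{k+1}^2-\bar u_k^2\le4\big(2\mu|t_k|+\mu^2t_k^2\big)u_k^2\le4\big(\|r_{k+1}\|^2-\|r_k\|^2\big).$$
The increases of $\|r_k\|^2$ add up to at most $2\eta$, and $\bar u_0=1$. Telescoping gives
$$\sum_{k\le K-2}\mu t_k^+u_k^2\le1+8\eta.$$
For the last step we simply use $n_{K-1}\beta^2b^2\le\|r_K\|^2\le2(1+\eta)$. Combining these estimates with (13),
$$\sum_{k<K}n_k\le\frac{70(1+\eta)}{\beta^2\mu\ell^2}=\frac\kappa{40\ell}\le\frac m2.$$

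*Counting the steps.* The intervals that are never skipped have total length at least $\kappa/40$. Each $[M_k,M_{k+1}]$ meets the interior of at most two of them. By (12),
$$\sum_{k<K}\min\{t_k^+,\ell\}\ge\frac\kappa{80}.$$
Concavity of the logarithm and (5) now give
$$\frac{\kappa\log(1+\ell)}{80\ell}\le\sum_{k<K}\log(1+t_k^+)\le4K+\log\|r_K\|\le4K+\log(1+\ell).$$
Since $\ell\le\kappa/160$, we conclude that $K\ge\kappa\log(1+\ell)/(640\ell)$. This proves (a).

*Proof of (b).* Scale so that $\|r_0\|=1$. By (10), a step of length $2$ gives
$$\|r_{k+1}\|^2\le\|r_k\|^2-\big(4(1-\delta)-2(1+\delta)^2\big)\|D^{1/2}r_k\|^2\le(1-2\mu)\|r_k\|^2.$$
Thus the short steps are monotone, and the case $\eta<80$ is settled.

Let $\eta\ge80$, so that $2\le t\le\kappa/4$. Let $U$ and $\sqrt\mu\,Z$ be the norms of the components of the residual on the lower and upper clusters of $D$, respectively. By (2) and (10), a step of length $2$ produces new values
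$$U'\le(1-2\mu)U+4\delta\mu Z,\qquad Z'\le0.6Z+4\delta U, \tag{14}$$
and a step of length $t$ produces
$$U'\le(1-t\mu)U+2\delta t\mu Z,\qquad Z'\le tZ+2\delta tU. \tag{15}$$

Put $V=U+10\delta\mu Z$. Initially $V\le2$ and $Z\le\sqrt\kappa$. By (14), short steps do not increase $V$. While $V\le2$, a sequence of $l$ short steps replaces $Z$ by at most $0.6^lZ+20\delta$. Step 2 is therefore first reached with $V\le2$ and $Z\le1$.

Suppose that Step 2 is executed with $V\le2$ and $Z\le1$. The residual has not yet been halved, so $U\ge\frac12-\sqrt\mu\ge\frac14$. By (15),
$$U'\le U,\qquad Z'\le2t,\qquad V'\le V-t\mu\big(\tfrac14-22\delta\big)\le V-\frac{t\mu}5.$$
The squared residual norm increases by at most $4\mu t^2$, and Step 3 restores $Z\le1$.

It follows that Step 2 is executed at most $10\kappa/t$ times. The total ascent is at most $40t=\eta$, and the number of steps is $O(\log\kappa+\kappa\log(4t)/t)$. Since $\eta\le\kappa$, this is the stated bound. $\square$

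**Remark 3.1.** The obstruction in (a) comes from the nonlinearity, although (10) keeps it small. For $F(x)=Dx-b$, take $O(\log\kappa)$ steps of length $2$, so that the component on the upper cluster falls below $\kappa^{-3}\|r_0\|$. At most two further steps of length $\kappa/4$ then halve the residual monotonically. A relative perturbation of $10^{-3}$ in the Jacobian thus raises the monotone cost from $O(\log\kappa)$ to order $\kappa$. By (b), the nonmonotone cost remains $O(\log\kappa)$.

## 4 Consequences for existing methods

The acceptance test of La Cruz and Raydan [17] bounds the total ascent by $\sum_k\eta_k/\|r_0\|^2$. The test in SANE [16] keeps the overshoot equal to $1$. The test in DF-SANE [15], with merit function $\|F\|^2$, bounds the squared overshoot by $1+\sum_k\eta_k/\|r_0\|^2$. Replacing $F(x)$ by $\lambda F(x/\lambda)$ preserves our classes, so the hard systems can be given any positive value of $\|r_0\|$.

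When $F=\nabla f$, the exact, Armijo and Wolfe line searches all ensure $f(x_k)\le f(x_0)$. So do the nonmonotone searches of [12, 28], and hence the global Barzilai-Borwein method [24].

**Corollary 4.1.** *As $\kappa\to\infty$, the worst-case number of residual steps needed to halve the residual satisfies the following.*

*(a) On $\mathcal F(\kappa,\theta)$, with $\theta$ fixed and any fixed bound on the total ascent, the optimal number is $\Theta(\kappa)$.*

*(b) On $\mathcal F(\kappa,\theta)$, with any fixed bound on the overshoot, it is $\Omega(\kappa^{(2+\gamma)/3})$.*

*(c) On $\mathcal F(\kappa,0)$, for iterations that keep $f(x_k)\le f(x_0)$, it is $\Omega(\kappa^{2/3})$.*

*Proof.* Part (a) follows from Theorem 3.2(a) and Proposition 2.1, and part (b) from Theorem 3.1. For (c), observe that
$$\|r_k\|^2\le2(f(x_k)-\min f)\le2(f(x_0)-\min f)\le\kappa\|r_0\|^2,$$
and apply Theorem 3.1 with $\Gamma=\sqrt\kappa$. $\square$

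For comparison, the main theorem of [1] gives steplengths for which, on all of $\mathcal F(\kappa,0)$, the distance to the solution is reduced by a factor $\varepsilon$ in $O(\kappa^\nu\log(1/\varepsilon))$ steps, where $\nu=\log_{1+\sqrt2}2<0.79$. Taking $\varepsilon=1/(2\kappa)$ halves the residual. Table 1 collects the resulting picture.

**Table 1:** Worst-case number of steps to halve the residual, for symmetric Jacobians

| System | Restriction on the residual iteration | Steps |
|---|---|---|
| linear | monotone | $O(\sqrt\kappa\log\kappa)$ |
| nonlinear | monotone, or bounded total ascent | $\Theta(\kappa)$ |
| nonlinear | bounded overshoot | $\Omega(\kappa^{5/6})$ |
| nonlinear | $f(x_k)\le f(x_0)$ | $\Omega(\kappa^{2/3})$ |
| nonlinear | none | $O(\kappa^{0.79})$, by [1] |

Since $0.79<5/6$, the globalization strategies of [15, 16, 17], with fixed relative tolerances, lose a power of $\kappa$ whatever trial steplength they are given. Since $1/2<2/3$, no gradient method with one of the line searches above attains the complexity of Nesterov's method [22].

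## 5 Conclusions

On linear systems with field of values in a fixed sector, a residual scheme does not need to be nonmonotone to match the worst-case complexity of GMRES up to logarithmic factors. On nonlinear systems, growth of the residual norm is necessary for any improvement in order over the constant steplength. On the two-cluster class, a total ascent $\eta$ buys a speedup of order exactly $(1+\eta)/\log(2+\eta)$, for $\eta$ up to a small multiple of $\kappa$. For nonlinear problems, these results support very large tolerances, like those used in [17], as well as extensions that leave the residual direction, like the one in [5].

All the statements concern the worst case in exact arithmetic. The hard systems have dimension growing with $\kappa$, and the constants have not been optimized. The linear schemes need spectral bounds, and we have not studied their sensitivity to rounding, which for Richardson's method depends strongly on the order of the steps [18].

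We do not know whether the exponents $5/6$ and $2/3$ are sharp. Our arguments also give no bound above order $\sqrt\kappa$ for symmetric Jacobians when the overshoot is unrestricted.
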